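# A Group Invariance Theorem for Logical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of probabilistic logic nodes (PLNs) recognise the same languages as probabilistic automata (Ludermir, 1992), but this equivalence does not say which problems they can solve. The question is settled here for the word problems of finitely generated groups, which generalise parity. The word problem of such a group, or its complement, is recognised with a cut-point if and only if the group is isomorphic to a group of real matrices. Replacing the cut-point by any semialgebraic classifier of the exact state probabilities adds no further group. With $q$-bit memories, $q\ge2$, the groups obtained are exactly the finitely generated groups of rational matrices. These results rest on a group invariance theorem for networks with feedback: a property of group elements is recognised with a semialgebraic classifier if and only if it is a semialgebraic property of a finite-dimensional real representation of the group.

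**Key words:** logical neural network, probabilistic automaton, stochastic language, word problem, linear group.

## 1. Introduction

Training can only select among the functions that a network is able to compute, so the first question about any model is what those functions are. For deterministic logical networks they are the regular languages. Ludermir (1992) showed that PLN networks, read through their acceptance probabilities, have the power of probabilistic automata. She observed that this class cuts across Chomsky's hierarchy, and suggested studying the "hard learning" problems of Minsky and Papert (1969) through the computability of networks with feedback.

Parity, the best known of these problems, asks whether a sequence of elements of the two-element group has trivial product. The same question for a finitely generated group $G$ is its *word problem*. Word problems give an algebraic measure of the power of a machine. Finite automata solve them exactly for finite groups, and pushdown automata exactly for groups with a free subgroup of finite index. This paper gives the corresponding answer for probabilistic automata.

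Below, a classifier is a semialgebraic test on the exact final state distribution, and one network must be correct on inputs of all lengths. For every finitely generated group $G$ the following statements are proved.

* **(Theorem 2)** A network with a classifier can decide whether the product of its input lies in $S\subseteq G$ if and only if $S$ is the inverse image of a semialgebraic set under a finite-dimensional real representation of $G$.
* **(Theorem 3)** The word problem of $G$ or its complement is recognised with a cut-point if and only if $G$ embeds in some $GL_n(\mathbb R)$. The same condition characterises recognition with a classifier.
* **(Theorem 4)** For each $q\ge2$, a $q$-bit network recognises the word problem of $G$, with a cut-point or with a classifier, if and only if $G$ embeds in some $GL_n(\mathbb Q)$.

Passing from a representation to a network (Theorem 1) uses standard ideas. The new part is the converse. A network need not respect any relation of the group: words with the same product may have different transition matrices and different acceptance probabilities. Only the final decision is assumed to be invariant, and a representation has to be recovered from that alone.

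## 2. PLN Networks and Classifiers

**Definition 1** - A *PLN network* consists of finitely many nodes and unit delays, and reads one symbol of a finite alphabet $\Sigma$ at each step. The binary inputs of a node come from the current symbol, other nodes or delays. They address a memory location, and the node fires, independently of the others, with the probability stored there. Every feedback loop contains a delay. The network is a *$q$-bit network* if all stored values are multiples of $1/(2^q-1)$. Otherwise any real values in $[0,1]$ are allowed.

The contents of the delays form the state. Each symbol $a$ determines a stochastic matrix $M_0(a)$. After $w=a_1\cdots a_n$ the state distribution is $\pi M_0(w)$, where $\pi$ describes the initial state and $M_0(w)=M_0(a_1)\cdots M_0(a_n)$. Conversely, any stochastic matrices can be realised by drawing the next state one bit at a time.

**Definition 2** - A network recognises $L$ *with cut-point* $\lambda$ if $w\in L$ exactly when the probability of a designated set of final states exceeds $\lambda$. Such languages are called *stochastic*, or weighted regular. A network recognises $L$ *with a classifier* if $L=\{w:\pi M_0(w)\in D\}$ for a semialgebraic set $D$, that is, a finite Boolean combination of polynomial inequalities with real coefficients.

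Classifiers include cut-points, comparisons between networks run side by side, and feed-forward networks of threshold, rectified linear or polynomial units.

## 3. Automata and Groups

**Definition 3** - A *series* of dimension $d$ is a function $w\mapsto f(M(w))$, where $M$ is a monoid morphism from $\Sigma^*$ to the real $d\times d$ matrices and $f$ is a linear form. It is *over* $\mathbb Q$ if all entries and coefficients are rational.

Direct sums and tensor products show that a polynomial in finitely many series is a series.

**Definition 4** - Let $\varphi:\Sigma^*\to G$ be a monoid morphism onto a group, and put $W_g=\varphi^{-1}(g)$. The *word problem* of $G$ is $W_1$. A *representation* is a homomorphism $\rho:G\to GL_n(\mathbb R)$, and a *matrix coefficient* is a linear function of $\rho(g)$. The group is *linear* if it has an injective representation.

For finitely generated groups this is equivalent to linearity over some field of characteristic zero. The morphism $\varphi$ is fixed from now on. The sign of the first nonzero term of $t_1,\dots,t_m$ is written $\operatorname{lex}(t_1,\dots,t_m)$, with value $0$ if all terms vanish.

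As an example, let $G=\mathbb Z^2$, with the four unit steps as symbols, and write $\varphi(w)=(x,y)$. The series $(|w|+1)x+y$ is not a function of $\varphi(w)$. Its sign is, since it equals $\operatorname{lex}(x,y)$. Theorem 2 shows that a cut-point decision depending only on the group element always has such a lexicographic form.

The earlier work closest to this paper is outlined below.

Kleene (1956) identified deterministic networks with finite automata. Rabin (1963) introduced cut-points, and Turakainen (1969) showed that the positive set of any series is stochastic. The groups with regular word problem were determined by Anisimov (1971). Those with context-free word problem were determined by Muller and Schupp (1983), together with Dunwoody (1985).

Lipton and Zalcstein (1977) used representations to solve word problems in logarithmic space. For free groups, the complement of the word problem is stochastic (Brodsky and Pippenger, 2002), and so is the word problem itself (Yakaryılmaz and Say, 2010). Remscrim (2020) extended the first of these results to groups with a finite-index subgroup that embeds in a finite product of projective unitary groups. All of these results start from a representation. I know of no earlier converse for cut-points. Recent work on linear recurrent layers relates the tracking of *finite* groups to the groups generated by the transitions (Jia, 2026; Shikder et al., 2026). Jia also pads inputs with words of trivial product, as is done here.

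The group invariance theorem of Minsky and Papert averages a perceptron over a finite group of input permutations. The invariance considered here is under the relations of $G$, and there is initially no group over which to average. A compact one will be constructed by methods of topological dynamics. The description of limits of linear maps in Lemma 2 is a known idea (Ellis, 1993; Akin, 1998). Groups of limits similar to those below have been computed for particular Lie groups (Gismatullin, Penazzi and Pillay, 2015).

## 4. Limit Recognition Method

The method surrounds each input by limits of words with trivial product. These padded inputs form a group. The decisions of the network on this group are governed by a representation in which the padding has compact image.

### 4.1 Structure of the limits

**Lemma 1.** Let $M_0$ be a morphism from $\Sigma^*$ to real square matrices. Suppose that a Boolean condition on the signs of $k$ polynomials in $M_0(w)$, of degree at most $\delta$, holds exactly when $\varphi(w)\in S$. Then there are a morphism $M:\Sigma^*\to GL_d(\mathbb R)$ and linear forms $f_1,\dots,f_k$ such that the same condition on the signs of the $f_i(M(w))$ holds exactly when $\varphi(w)\in S$. The morphism $M$ depends only on $M_0,\delta,\varphi$, and its entries lie in the field generated by those of $M_0$.

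*Proof*

The polynomials are linear forms $\ell_i$ in $M_1(w)=\bigoplus_{j=0}^{\delta}M_0(w)^{\otimes j}$. Choose a word $z$ for which $M_1(z)$ has least rank. By lengthening $z$, assume that $\varphi(z)=1$. Let $U$ be the column space of $M_1(z)$, which is nonzero because of the summand $j=0$.

For each symbol $a$, the matrix $M_1(za)$ maps $U$ onto $U$, since $M_1(zaz)$ has the same rank as $M_1(z)$. Let $M(a)$ be its restriction to $U$, written in a basis of columns of $M_1(z)$. For $w=a_1\cdots a_n$ put $\hat w=za_1\cdots za_nz$. Then $\varphi(\hat w)=\varphi(w)$ and $M_1(\hat w)=M(w)\circ M_1(z)$. Take $f_i(x)=\ell_i(x\circ M_1(z))$. ∎

Let $\beta$ be the compact space of ultrafilters on $\Sigma^*$, words being identified with principal ultrafilters. A property holds for *$p$-almost all* words if the set of words having it belongs to $p$. The product on $\beta$ is characterised by

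$$\lim_{w\to pr}F(w)=\lim_{u\to p}\,\lim_{v\to r}F(uv)$$

for all maps $F$ into compact Hausdorff spaces. Two standard facts are needed (Hindman and Strauss, 1998).

* This product is associative, and $p\mapsto pr$ is continuous for each $r$.
* Every compact Hausdorff semigroup $\mathcal S$ with this continuity property contains an idempotent $e$ such that $e\mathcal Se$ is a group.

The sets $\beta_g=\{p:W_g\in p\}$ are nonempty and closed, and $\beta_g\beta_h\subseteq\beta_{gh}$. Apply the second fact to $\beta_1$, fix the resulting idempotent $e$, and put

$$K_g=e\beta_ge,\qquad K=\bigcup_{g\in G}K_g .$$

If $p\in K_g$ and $r\in K_{g^{-1}}$, then $pr$ and $rp$ lie in the group $K_1$. Hence $K$ is a group with identity $e$. Sending $K_g$ to $g$ defines a homomorphism $\psi$ from $K$ onto $G$, with kernel $K_1$.

All vector spaces below are finite-dimensional and Euclidean, and quotients are identified with orthogonal complements. Write $[\xi]=\xi/\|\xi\|$ for the ray of $\xi\neq0$, and $[0]=0$. On the real line this is the sign. The following remark will be used twice.

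> $(*)$ If $T$ is an injective linear map, $L$ is a nonzero linear map, and $[L\xi]=[T\xi]$ whenever $L\xi\ne0$, then $L$ is a positive multiple of $T$.

Indeed, if $L\xi\ne0$ and $0\ne\kappa\in\ker L$, then the independent vectors $T\xi$ and $T(\xi+\kappa)$ would have the same ray. So $L$ is injective. Then $T^{-1}L$ fixes every ray and is a positive scalar.

**Lemma 2.** For each map $\Phi:\Sigma^*\to V$ and each $p\in\beta$ there is a finite list $\zeta_1,\dots,\zeta_m\in V$ with the following property. For every linear map $L$ on $V$, the limit $\lim_{w\to p}[L\Phi(w)]$ is the ray of the first nonzero $L\zeta_i$, or $0$ if there is none. The span of the list is the smallest subspace containing $\Phi(w)$ for $p$-almost all $w$.

*Proof*

Use induction on $\dim V$. If $\Phi$ vanishes almost everywhere, take the empty list. Otherwise put $\zeta_1=\lim_{w\to p}[\Phi(w)]$, and continue with the list for the projection $\Phi'$ of $\Phi$ onto $\zeta_1^\perp$. If $L\zeta_1\ne0$, the limit is $[L\zeta_1]$ by continuity. If $L\zeta_1=0$, then $L\Phi=L\Phi'$. The last assertion follows by taking $L$ to be a quotient map. ∎

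This list will be called the *list of* $(\Phi,p)$.

Given a morphism $R:\Sigma^*\to GL(V)$, with $V\neq0$, define $p[\xi]=\lim_{w\to p}[R(w)\xi]$ for $\xi\ne0$. This ray depends continuously on $p$. Each $R(w)$ acts continuously on rays, so $(pr)[\xi]=p(r[\xi])$.

**Lemma 3.** The rays fixed by $e$ are the rays of finitely many subspaces $V_1,\dots,V_t$. Each $p\in K$ permutes these subspaces, and acts on the rays of $V_i$ through a unique volume-preserving linear isomorphism $T_{p,i}:V_i\to V_{p(i)}$. These blocks form a representation $\tau$ of $K$ on the external direct sum $\bigoplus_iV_i$, and $\tau(K_1)$ is compact.

*Proof*

Let $O$ be the set of nonzero vectors whose rays are fixed by $e$. Since $ep=p$, every $p\in K$ sends all rays to rays of $O$. By the descending chain condition on algebraic sets, there is a smallest finite union of subspaces containing $O$. Write it as $V_1\cup\dots\cup V_t$, with no term contained in another. By minimality,

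$$O\cap V_i\text{ is not covered by finitely many proper subspaces of }V_i. \tag{1}$$

Fix $p\in K$ and $i$. Let $T$ be the first member of the list of $(R,p)$ which does not vanish on $V_i$. Let $T'$ be the first member of the list of $(R,p^{-1})$ which does not vanish on $TV_i$. For $\xi\in V_i$ with $T'T\xi\ne0$, Lemma 2 gives

$$e[\xi]=p^{-1}(p[\xi])=[T'T\xi].$$

Thus every vector of $O\cap V_i$ is an eigenvector of $T'T$ with nonnegative eigenvalue. By (1), $T'T$ is a scalar on $V_i$, and this scalar is positive by the choice of $T'$. Consequently $e$ fixes every ray of $V_i$, the map $T$ is injective on $V_i$, and $p[\xi]=[T\xi]$ for all nonzero $\xi\in V_i$.

The subspace $TV_i$ lies in $O\cup\{0\}$, hence in some $V_j$. In the same way $p^{-1}$ embeds $V_j$ linearly in some $V_l$. Then $V_i\subseteq V_l$, so $l=i$ and $TV_i=V_j$. The action on rays determines $T|_{V_i}$ up to a positive factor, and preservation of volume fixes that factor. By uniqueness $\tau$ is a homomorphism.

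For compactness, take a sequence $p_n\in K_1$, and take all limits in $n$ along one nonprincipal ultrafilter on $\mathbb N$. Put $r=\lim p_n\in\beta_1$. Then $re=\lim p_ne=r$, so $er\in K_1$. Fix $i$, let $j$ be the value of $p_n(i)$ for almost all $n$, and put

$$L=\lim T_{p_n,i}/\|T_{p_n,i}\|:V_i\to V_j .$$

This map is nonzero. If $L\xi\ne0$, then $r[\xi]=\lim p_n[\xi]=[L\xi]$, and $e$ fixes this ray. By $(*)$, $L$ is a positive multiple of $T_{er,i}$. Rescaling an isomorphism to preserve volume is a continuous operation, so $\lim T_{p_n,i}=T_{er,i}$. Every sequence in $\tau(K_1)$ therefore has a cluster point in $\tau(K_1)$. ∎

### 4.2 Recognition in the limit

Fix a morphism $M:\Sigma^*\to GL_d(\mathbb R)$, and let $\mathcal A$ be the space of $d\times d$ matrices. Let $V$ be the exterior algebra of $\mathcal A$. For invertible $x\in\mathcal A$, let $R(x)$ be the automorphism of $V$ induced by left multiplication by $x$. From now on $\tau$ is the representation given by Lemma 3 for $w\mapsto R(M(w))$.

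For a linear form $f$ on $\mathcal A$ put

$$\sigma_p(f)=\lim_{w\to p}\operatorname{sgn}f(M(w)).$$

**Lemma 4.** There are polynomial maps $Y_1,\dots,Y_\nu$, with values in $\mathcal A$, such that for every $p\in K$ and every linear form $f$,

$$\sigma_p(f)=\operatorname{lex}\big(f(Y_1(\tau(p))),\dots,f(Y_\nu(\tau(p)))\big).$$

*Proof*

**Step 1. A chain of left ideals.** For $p\in\beta$, let $A_p$ be the smallest subspace containing $M(w)$ for $p$-almost all $w$. It contains invertible matrices. A form $f$ vanishes on $A_{pr}$ exactly when $f(M(u)A_r)=0$ for $p$-almost all $u$, that is, when $f(A_pA_r)=0$. Hence

$$A_{pr}=\operatorname{span}(A_pA_r).$$

In particular $B=A_e$ is an algebra. It contains an invertible matrix, and hence the identity.

Let $p\in K$. From $A_pA_{p^{-1}}\subseteq B$ it follows that $\dim A_p\le\dim B$. Since $pe=ep=p$, this gives

$$A_p=xB=Bx\quad\text{for every invertible }x\in A_p. \tag{2}$$

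Let $E_1,\dots,E_m$ be the list of $(M,e)$. Put $J_0=0$ and

$$J_s=BE_1+\dots+BE_s,\qquad J_s^p=\operatorname{span}(A_pJ_s).$$

By (2), $J_s^p=xJ_s$ for every invertible $x\in A_p$, and $BJ_s^p\subseteq J_s^p$. Also $J_s^e=J_s$ and $J_m^p=A_p$.

Call $s$ *active* if $E_s\notin J_{s-1}$. For active $s$, choose $y_s^p$ orthogonal to $J_{s-1}^p$ with

$$[y_s^p]=\lim_{w\to p}\,[M(w)E_s \bmod J_{s-1}^p]. \tag{3}$$

This is a nonzero element of $J_s^p$, determined up to a positive factor.

**Step 2. The vector $y_s^p$ generates its layer.** The claim is that

$$By_s^p+J_{s-1}^p=J_s^p. \tag{4}$$

Denote the left side by $U$, so that $U\subseteq J_s^p$, and put $U'=\operatorname{span}(A_{p^{-1}}U)$. Since $BU\subseteq U$, (2) gives $U'=x'U$ for every invertible $x'\in A_{p^{-1}}$. Moreover $BU'\subseteq U'$ and $J_{s-1}\subseteq U'\subseteq J_s$.

Each such $x'$ induces an isomorphism $\mathcal A/J_{s-1}^p\to\mathcal A/J_{s-1}$. Writing $e=p^{-1}p$ in the definition of $y_s^e$ therefore gives

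$$[y_s^e]=\lim_{u\to p^{-1}}[M(u)y_s^p\bmod J_{s-1}].$$

It follows that $y_s^e\in U'$.

By Lemma 2, $\lim_{w\to e}[M(w)\bmod J_{s-1}]=[E_s\bmod J_{s-1}]$. Computing the same limit with $e=ee$ gives

$$[E_s\bmod J_{s-1}]=\lim_{u\to e}[M(u)E_s\bmod J_{s-1}]=[y_s^e].$$

Thus $E_s\in U'$, so $U'=J_s$. Comparing dimensions proves (4).

**Step 3. The sign.** The next claim is that

$$\sigma_p(f)=\operatorname{lex}\big(f(E_iy_s^p)\big), \tag{5}$$

where the terms are ordered first by the active index $s$ and then by $i$.

If $f$ vanishes on $A_p$, both sides are zero. Otherwise let $s$ be least such that $f$ does not vanish on $J_s^p$. This index is active, and all terms of (5) with a smaller index vanish. By (4), the form $b\mapsto f(by_s^p)$ is nonzero on $B$, so

$$\sigma=\operatorname{lex}\big(f(E_1y_s^p),\dots,f(E_my_s^p)\big)\ne0 .$$

Three limits are now taken in turn.

1. For $e$-almost all $u$, the matrix $M(u)$ lies in $B$ and $f(M(u)y_s^p)$ has sign $\sigma$, by Lemma 2.
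2. For such $u$, the form $y\mapsto f(M(u)y)$ vanishes on $J_{s-1}^p$. By (3), for $p$-almost all $v$ the matrix $M(v)$ lies in $A_p$ and $f(M(uv)E_s)$ has sign $\sigma$.
3. For such $u$ and $v$, the form $y\mapsto f(M(uv)y)$ vanishes at $E_1,\dots,E_{s-1}$. By Lemma 2, $f(M(uvw))$ has sign $\sigma$ for $e$-almost all $w$.

Since $p=epe$, this proves (5).

**Step 4. Polynomial dependence.** For any fixed nonzero $\xi\in V$, the ray $p[\xi]$ is represented by a linear function of $\tau(p)$. Indeed, choose $\xi'$ in some $V_i$ with $[\xi']=e[\xi]$. Then $p[\xi]=[T_{p,i}\xi']$, and $T_{p,i}\xi'$ is the sum in $V$ of the components of $\tau(p)\xi'$.

For active $s$, let $\omega$ be the exterior product of a basis of $J_{s-1}$, with $\omega=1$ if $J_{s-1}=0$. Put $\eta=\omega\wedge E_s$. Let $\omega^p$ and $\eta^p$ represent $p[\omega]$ and $p[\eta]$ as linear functions of $\tau(p)$.

For $p$-almost all $w$, the vector $R(M(w))\omega$ lies on the top exterior power of $J_{s-1}^p$. This line has only two rays, so the vector is almost always a positive multiple of $\omega^p$. By (3),

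$$[\eta^p]=[\omega^p\wedge y_s^p].$$

As $y_s^p$ is orthogonal to $J_{s-1}^p$,

$$\langle\omega^p\wedge y_s^p,\ \omega^p\wedge z\rangle=\|\omega^p\|^2\langle y_s^p,z\rangle\qquad(z\in\mathcal A).$$

The positive factor in $y_s^p$ may therefore be chosen so that $\langle y_s^p,z\rangle=\langle\eta^p,\omega^p\wedge z\rangle$ for all $z$. This makes $y_s^p$ a quadratic function of $\tau(p)$. The vectors $E_iy_s^p$, in the order of (5), are the required polynomial maps. ∎

## 5. From Representations to Neural Networks

The construction uses a version of Turakainen's theorem adapted to $q$-bit memories.

**Lemma 5.** Let $F$ be a series, $q\ge2$ and $\theta=1/(2^q-1)$. Then $\{w:F(w)>0\}$ is recognised with cut-point $\theta$ by a PLN network whose size depends only on $\Sigma$ and the dimension of $F$. If $F$ is over $\mathbb Q$, it is also recognised with that cut-point by a $q$-bit network, possibly of larger size.

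*Proof*

Taking a direct sum of copies of its matrices, write $F(w)=\alpha M(w)\gamma$ with a row $\alpha$ and a column $\gamma$. Adding a start index and an end index gives matrices $N(a)$ with $F(w)=N(w)_{\rm start,end}$ for nonempty $w$. In the rational case, multiply these by a common denominator to make them integral. No sign is changed.

Use states $(i,+)$ and $(i,-)$, together with an absorbing dead state, and begin in $(\mathrm{start},+)$. On symbol $a$, move from $(i,\sigma)$ to $(j,\sigma\operatorname{sgn}N(a)_{ij})$ with probability $\varepsilon|N(a)_{ij}|$, where $\varepsilon>0$ is small. The remaining probability goes to the dead state. By induction on $w$,

$$\Pr(j,+)-\Pr(j,-)=\varepsilon^{|w|}N(w)_{{\rm start},j}.$$

After each move an output node fires with probability $2\theta$ in $(\mathrm{end},+)$, probability $0$ in $(\mathrm{end},-)$, and probability $\theta$ otherwise. Its value is kept in a delay and determines the final states. The acceptance probability is $\theta(1+\varepsilon^{|w|}N(w)_{\rm start,end})$. The initial value of that delay handles the empty word.

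In the integral case, take $k$ nodes that fire with probability $\theta$, where $k$ exceeds all absolute row sums. The $k$ events in which exactly one specified node fires are disjoint, and each has probability $\varepsilon=\theta(1-\theta)^{k-1}$. Deterministic nodes assign $|N(a)_{ij}|$ of these events to each move. ∎

**Theorem 1.** Let $\rho:G\to GL_n(\mathbb R)$ be a representation.

a) For every semialgebraic $E$, the language $\{w:\rho(\varphi(w))\in E\}$ is recognised with a classifier.

b) If $\rho$ is injective, the complement of the word problem is stochastic.

c) If $\rho$ is injective and has rational entries, then for every $q\geq 2$ a $q$-bit network recognises the word problem with cut-point $1/(2^q-1)$.

*Proof*

a) The language is a Boolean combination of positive sets of series. Run the networks of Lemma 5 side by side.

b) Apply Lemma 5 to $F(w)=\|\rho(\varphi(w))-I\|^2$, the sum of the squared entries.

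c) Let $c$ be a common denominator of the matrices $\rho(\varphi(a))$. Then $c^{2|w|}F(w)$ is a nonnegative integer, which vanishes exactly on $W_1$. Apply Lemma 5 to $1-2c^{2|w|}F(w)$. ∎

## 6. From Neural Networks to Representations

**Theorem 2 (group invariance).** Let $S\subseteq G$. A PLN network recognises $\varphi^{-1}(S)$ with a classifier if and only if $S=\rho^{-1}(E)$ for some representation $\rho$ of $G$ and some semialgebraic set $E$.

If $\varphi^{-1}(S)$ is stochastic, there are moreover matrix coefficients $h_1,\dots,h_\nu$ of $G$ such that

$$S=\{g:\operatorname{lex}(h_1(g),\dots,h_\nu(g))=1\}.$$

*Proof*

One direction is Theorem 1(a). For the other, take $M$ and $f_1,\dots,f_k$ from Lemma 1, and $\tau$ and the $Y_j$ from Lemma 4. The group $C=\tau(K_1)$ is compact, and each $\tau(K_g)$ is a coset $TC$.

For $p\in K_g$, almost all words $w$ satisfy both $\varphi(w)=g$ and $\operatorname{sgn}f_i(M(w))=\sigma_p(f_i)$ for every $i$. In particular such a word exists. Therefore

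$$\text{for }p\in K_g,\quad (\sigma_p(f_1),\dots,\sigma_p(f_k))\text{ is accepted}\iff g\in S. \tag{6}$$

For a polynomial $P$ in the entries of a matrix $T$, put

$$\bar P(T)=\int_CP(Tc)\,dc,$$

using normalised Haar measure. This is a polynomial of no greater degree. It is constant on each coset $\tau(K_g)$, so it defines a function $P^G$ on $G$.

The functions obtained from polynomials of bounded degree form a finite-dimensional space. This space is invariant under left translation by $G$, because $P(T)$ may be replaced by $P(\tau(p)T)$. In the dual representation, $g$ sends evaluation at $1$ to evaluation at $g$. Hence every $P^G$ is a matrix coefficient.

**Case 1. A cut-point.** Here there is one form $f$, and acceptance means that its sign is positive. Put $P_j=f\circ Y_j$ and $h_j=P_j^G$, and fix $g$. If every $P_j$ vanishes on $\tau(K_g)$, then all $h_j(g)$ vanish, and $g\notin S$ by (6).

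Otherwise take the first $P_j$ which is not identically zero on this coset. By Lemma 4 and (6), its nonzero values there are all positive if $g\in S$, and all negative if $g\notin S$. Its average $h_j(g)$ has the same strict sign, and the earlier averages are zero. This proves the last assertion.

**Case 2. A general classifier.** Two distinct orbits $TC$ and $T'C$ in the space of square matrices are disjoint compact sets. By the Stone–Weierstrass theorem, some $\bar P$ takes different values on them. Apply Hilbert's basis theorem to the ideal generated by all differences $\bar P(T)-\bar P(T')$. It shows that finitely many averages separate all orbits.

Let $\Psi$ be the polynomial map formed by these averages. Its value $h(g)$ on $\tau(K_g)$ is a linear function of a single representation $\rho(g)$, obtained by a direct sum.

Let $Z$ be the semialgebraic set of matrices $T$ for which the $k$ signs

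$$\operatorname{lex}\big(f_i(Y_1(T)),\dots,f_i(Y_\nu(T))\big),\qquad i=1,\dots,k,$$

are accepted. By (6), the fibre $\Psi^{-1}(h(g))=\tau(K_g)$ lies in $Z$ if $g\in S$, and misses $Z$ otherwise. Thus $g\in S$ exactly when $h(g)\in\Psi(Z)$. This image is semialgebraic by the Tarski–Seidenberg theorem. ∎

The representation in Case 2 depends on $M$ and $\varphi$, but not on the forms $f_i$. The proof also uses only the hypothesis of Lemma 1. It therefore applies equally to real weighted automata, and to a single recurrent layer whose update is an affine map selected by the current symbol, with any semialgebraic read-out.

**Theorem 3.** For a finitely generated group $G$ the following are equivalent.

a) $G$ embeds in $GL_n(\mathbb R)$ for some $n$.

b) The complement of the word problem is stochastic.

c) The word problem or its complement is stochastic.

d) A PLN network recognises the word problem with a classifier.

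*Proof*

Theorem 1(b) shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (d). Under (d), Theorem 2 gives $\{1\}=\rho^{-1}(E)$. The identity matrix then belongs to $E$, so the kernel of $\rho$ is trivial. ∎

The limits used to construct this representation give no control over its entries. Finite precision needs a further argument.

**Theorem 4.** For a finitely generated group $G$ and any $q\ge2$ the following are equivalent.

a) $G$ embeds in $GL_n(\mathbb Q)$ for some $n$.

b) A $q$-bit network recognises the word problem with cut-point $1/(2^q-1)$.

c) A PLN network whose stored probabilities are algebraic numbers recognises the word problem with a classifier, whose coefficients may be arbitrary real numbers.

*Proof*

Theorem 1(c) shows that (a) implies (b), and (b) implies (c). Assume (c), and keep the notation of Theorem 2 with $S=\{1\}$. By Lemma 1, the entries of $M$ lie in a real number field $\Bbbk$. By Lemma 4 and (6),

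$$\tau^{-1}(C)=K_1. \tag{7}$$

**Step 1. A representation over $\Bbbk$.** Put $X_g=M(W_g)$. Let $H$ and $N$ be the Zariski closures in $GL_d$ of $M(\Sigma^*)$ and $X_1$. They are groups, because a closed submonoid of an algebraic group is a group. They are defined over $\Bbbk$, being closures of sets of $\Bbbk$-points.

Take $x\in X_g$ and $x'\in X_{g^{-1}}$. From $xX_1x'\subseteq X_1$ and $xx'\in X_1$ it follows that $xNx^{-1}\subseteq N$. This inclusion extends by density to all $x\in H$, so $N$ is normal in $H$. From $X_gx'\subseteq X_1$ and $X_1x\subseteq X_g$ it follows that $X_g$ is a dense subset of the coset $Nx$.

The quotient of a linear algebraic group over $\Bbbk$ by a closed normal subgroup over $\Bbbk$ is again linear over $\Bbbk$, and the quotient map is defined over $\Bbbk$ (Borel, 1991). Sending $g$ to the coset containing $X_g$ therefore gives a representation $\rho_0$ of $G$ over $\Bbbk$. Let $G_0$ be its kernel. For $g\in G_0$, the sets $X_g$ and $X_1$ have the same Zariski closure.

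**Step 2. The group $G_0$ is finite.** Let $\Delta$ be the group of maps of $\bigoplus_iV_i$ that multiply each summand by its own positive scalar. It is normalised by $\tau(K)$. Since $C$ is a fibre of $\Psi$, the product $C\Delta$ is a semialgebraic group. Let $\widehat C$ be its Zariski closure among invertible real matrices.

A semialgebraic set has finitely many connected components and has the same dimension as its Zariski closure (Bochnak, Coste and Roy, 1998). Hence $C\Delta$ is an open subgroup of finite index in $\widehat C$. The blocks of every $\tau(p)$ preserve volume, so $\tau(K)\cap C\Delta=C$. Together with (7), this shows that

$$\psi(\tau^{-1}(\widehat C))\text{ is finite}. \tag{8}$$

Let $F_1,F_2,\dots$ be the list of $(R\circ M,e)$. For $x\in GL_d(\mathbb R)$, let $L_i(x)$ be the first nonzero map among the restrictions $F_jR(x)|_{V_i}$. If $x=M(w)$, then $(ewe)[\xi]=e[R(x)\xi]$ for nonzero $\xi\in V_i$. Lemma 2 and $(*)$ show that $L_i(x)$ is a positive multiple of $T_{ewe,i}$.

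Let $\Omega$ be the set of $x$ for which the $L_i(x)$ are isomorphisms permuting the spaces $V_i$, and the block map they form belongs to $\widehat C$. The entries of $R(x)$ are polynomials in $x$, so $\Omega$ is a Boolean combination of Zariski closed sets. By the preceding paragraph,

$$M(w)\in\Omega\iff\tau(ewe)\in\widehat C .$$

In particular $X_1\subseteq\Omega$. A dense constructible subset of an algebraic set contains a dense open subset of it. Therefore $\Omega$ meets every set of real matrices with the same Zariski closure as $X_1$. For each $g\in G_0$ there is thus a word $w\in W_g$ with $\tau(ewe)\in\widehat C$. By (8), $G_0$ is finite.

**Step 3. Removing the kernel.** By Theorem 3, $G$ is linear. Finitely generated linear groups are residually finite (Mal'cev, 1940), so some homomorphism from $G$ to a finite group is injective on $G_0$. The direct sum of $\rho_0$ with the regular representation of that finite group is injective and has entries in $\Bbbk$. Regarding $\Bbbk$ as a finite-dimensional vector space over $\mathbb Q$ gives (a). ∎

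The results also restrict languages which are not assumed to have any invariance. Recall that the *syntactic monoid* of $L$ identifies two words when exchanging them, in any context, never changes membership in $L$.

**Corollary 1.** If a PLN network recognises $L$ with a classifier, every finitely generated subgroup of the syntactic monoid of $L$ is linear. Every finitely generated linear group is the syntactic monoid of a stochastic language.

*Proof*

Choose words $u_a$ representing finitely many semigroup generators of the subgroup $G$, and a word $u_0$ representing its identity. Treat the indices $a$ as a new alphabet, with matrices $M_0(u_a)$. For each context $(u,v)$, membership of $uu_0u_{a_1}\cdots u_{a_n}v$ in $L$ defines a subset $S_{u,v}$ of $G$.

These subsets satisfy the hypothesis of Lemma 1 with the same matrices and the same degree bound. They are therefore all unions of fibres of one representation. They separate the elements of $G$, so this representation is injective. For the last assertion, take the complement of the word problem. ∎

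**Corollary 2.** Fix $n\ge1$. Suppose that membership in $L$ is never changed by inserting or deleting the $n$th power of a word. If a PLN network recognises $L$ with a classifier, then $L$ is regular.

*Proof*

The quotient of $\Sigma^*$ by the relations $u^n=1$ is a finitely generated torsion group. By Schur's theorem, every real representation of it has finite image. Apply Theorem 2. ∎

**Corollary 3.** The complements of the word problems of the restricted wreath products $(\mathbb Z/2)\wr\mathbb Z$ and $\mathbb Z\wr\mathbb Z$ are context-free. No PLN network recognises the first, even with a classifier. The second is stochastic, but no network with algebraic stored probabilities recognises it, even with a classifier.

*Proof*

Both complements are context-free by Holt, Rees, Röver and Thomas (2005). The first group contains an infinite commuting set of involutions. No such set exists in $GL_n(\mathbb R)$, by simultaneous diagonalisation.

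The second group is generated by the affine maps $x\mapsto x+1$ and $x\mapsto tx$, with $t$ a transcendental real number, so it is linear. It contains a free abelian group of infinite rank.

A finitely generated subgroup of $GL_n(\mathbb Q)$, however, lies in some $GL_n(\mathbb Z[1/c])$, whose abelian subgroups have finite torsion-free rank. To see this, triangularise such a subgroup over a number field with ring of integers $\mathcal O$. Its diagonal entries lie in the finitely generated unit group of $\mathcal O[1/c]$. Its unipotent elements embed, by the logarithm, in a finite-dimensional rational vector space. Theorems 3 and 4 now apply. ∎

The requirement that one network work at all lengths is essential.

**Proposition 1.** There is a finitely generated nonlinear group for which networks of one fixed size, with real stored probabilities and a cut-point, can solve the word problem up to any prescribed input length.

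*Proof*

The construction is a variant of P. Hall's centre-by-metabelian groups. Over $\mathbb Z[t,t^{-1}]$, take the group generated by $I+e_{12}$, $I+e_{23}$ and $\operatorname{diag}(1,t,1)$, where the $e_{ij}$ are matrix units. It contains $a_i=I+t^ie_{12}$ and $b_j=I+t^je_{23}$, whose commutator is the central element $I+t^{i+j}e_{13}$. Let $G$ be its quotient by $\{I+ce_{13}:c\in t\mathbb Z[t]\}$.

In $G$, the elements $a_i$ and $b_j$ commute exactly when $i+j\ge1$. In an injective representation, the spaces of matrices commuting with $\{b_j:j\ge-k\}$ would form an infinite strictly decreasing chain. So $G$ is not linear.

Words of length at most $n$ give finitely many matrices. Substitute a sufficiently small positive number for $t$. Let $c(w)$ be the $(1,3)$ entry, and let $D(w)$ be the sum of the squared differences from $I$ in the other entries. A word of length at most $n$ is then trivial exactly when $D(w)=0$ and $|c(w)|<1/2$. For large $\Lambda$, this is equivalent to

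$$\tfrac14-c(w)^2-\Lambda D(w)>0 .$$

The dimension of this series does not depend on $n$. Apply Lemma 5. ∎

## 7. Conclusions

The word problems within reach of logical neural networks have been determined. In the table, all groups are finitely generated, and a machine may recognise either the word problem or its complement. The first two rows are classical.

| Machine | Groups |
|---|---|
| Finite automaton, or RAM network | finite |
| Deterministic pushdown automaton | with a free subgroup of finite index |
| $q$-bit PLN network, $q\ge2$ | subgroups of some $GL_n(\mathbb Q)$ |
| PLN network with real probabilities | subgroups of some $GL_n(\mathbb R)$ |

Ludermir considered changing the language of a network by training its memories, moving its threshold, or attaching a classifier. With semialgebraic classifiers, none of these operations can reach the word problem of a nonlinear group. Passing from finite to unlimited precision in the memories does add groups, whereas unlimited precision in the threshold or classifier does not. Proposition 1 shows that a network of fixed size may fit every finite training set for a problem that no network can solve.

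Three questions remain. The proof uses ultrafilters and gives no algorithm for extracting the representation. It does not cover classifiers with sigmoidal hidden units, which are generally not semialgebraic. Finally, for groups that are linear over $\mathbb R$ but not over $\mathbb Q$, it does not decide whether a single strict cut-point recognises the word problem itself as well as its complement.
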